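# A SHORT PROOF OF THE QUADRATIC LOWER BOUND FOR TWO-STAGE PREFERENTIAL G-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage preferential design picks a G-optimal response distribution for every prompt and only afterwards divides the budget among prompts. Anonymous (2026) showed that its worst prediction variance can be quadratic in the feature dimension, by solving both stages exactly on a signed-axis family. The main work in that proof is a matrix argument that identifies the local optimum. We replace this argument with one scalar inequality for the variance of a single coordinate. Summing the inequality over coordinates determines the optimal local value, the mean, and all response probabilities at once. This proves the full theorem, including the exact value and uniqueness at both stages, with Cauchy–Schwarz as the only tool. We also give short proofs of the accompanying results on joint allocation, approximate local designs, and Bradley–Terry estimation.

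## 1 INTRODUCTION

A preference dataset is collected by choosing prompts and then choosing responses to compare. When rewards are linear in $d$ features, G-optimal design judges these choices by the response whose score is hardest to predict.

Kim et al. (2026) proposed optimizing the responses first, one prompt at a time, and the prompt weights second. They bounded the resulting value by $d^2$ and asked whether it is always $O(d)$. Anonymous (2026), henceforth *the source paper*, answered in the negative. Its main theorem concerns a family with a parameter $\rho\in(0,1)$. On this family, both stages have unique optimizers and the two-stage value is exactly $d^2/[1+(d-1)\rho^2]$.

The obstacle in proving this theorem is centering. A general response distribution has a nonzero mean and a nondiagonal covariance, and the source paper analyzes the inverse of that covariance. We show that its diagonal entries are enough. A good design needs large variance in every coordinate. That variance must be paid for with probability mass, and a nonzero mean raises the price. The uniform distribution is the only one that can pay in all $d$ coordinates.

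The paper makes three contributions:

(1) **Scalar proof of the main theorem.** We prove Theorem 4 of the source paper for all $d$ and $\rho$, together with its Theorem 2 and Corollary 5. The proof of the exact value uses no trace identity, change of coordinates, or equivalence theorem. The family and the final diagonal calculation are those of the source paper.

(2) **One inequality for all local tolerances.** The same coordinate bound gives a trade-off between local and global leverage. It contains the joint benchmark and the robustness formula, which are Theorem 10 and Proposition 15 there.

(3) **Shorter statistical arguments.** We recover the Bradley–Terry separation, Theorems 11 and 12 there, with better constants.

Section 2 compares the available arguments. Section 3 proves the main theorem. Sections 4 and 5, which that proof does not use, treat joint allocation and comparison complexity, and Section 6 concludes.

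## 2 RELATED WORK

**Optimal experimental design.** Kiefer & Wolfowitz (1960) showed that minimizing the largest leverage is equivalent to maximizing a determinant. The centered version corresponds to regression with an intercept (Titterington, 1975; Pronzato et al., 2017, Section 4.1). This theory offers one route to the local optimum on signed axes: pass to the determinant, then apply Hadamard's inequality and the arithmetic–geometric mean inequality. Our proof of the exact value needs none of these three steps.

**Comparison selection.** Scheid et al. (2024) and Mukherjee et al. (2024) apply optimal design to preference data. Zhao & Jun (2026) and Brunskill et al. (2026) give instances on which G-optimal sampling is inefficient for other learning objectives. The criterion studied here, and its quadratic upper bound, are due to Kim et al. (2026).

**Pairwise feedback and two-point bounds.** Section 5 uses the model of Bradley & Terry (1952) and the pair of parameters chosen in the source paper. Bounding squared error directly through Hellinger affinity is classical (Ibragimov & Has'minskii, 1981). Recent versions appear in Derumigny & Schmidt-Hieber (2023) and Takatsu & Kuchibhotla (2024).

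**Two-stage preferential design.** The only earlier proof of the full theorem that we know is in Appendices B–D of the source paper. The table shows what happens to each of its steps.

| Task | Source paper | This paper |
|---|---|---|
| Show that the local value is at least $d$ | Trace identity for the average leverage | Inequality (3) |
| Handle unequal axis lengths | Invariance under a change of coordinates | Not needed |
| Show that the optimal mean is zero | Average two quadratic forms, then apply a second trace identity to a rank-one perturbation | Inequality (3) |
| Find the axis masses | Return to the constraints with the mean removed | Inequality (3) |
| Optimize the prompt weights | Diagonal calculation | The same calculation |

**The remaining simplification.** Our Lemma 1 is a standard use of Cauchy–Schwarz, and Appendix E.1 of the source paper applies an equivalent estimate to the mixture covariance. That appendix also bounds the local axis masses, using rescaling and monotonicity of the matrix inverse, but its bound discards the mean. Our observation is that the coordinate estimate can be applied to the *local* covariance with the mean term retained. It then solves the whole first stage.

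## 3 TWO-STAGE ALLOCATION FROM COORDINATE VARIANCES

### 3.1 SETUP AND A COORDINATE BOUND

Consider finite sets $\mathcal X$ of prompts and $\mathcal A$ of responses, with features $\phi(x,a)\in\mathbb R^d$. A design consists of a distribution $\mu$ on prompts and a response distribution, or sampler, $\pi_x$ for each prompt. Let $m_x$ and $\Sigma_x$ be the mean and covariance of $\phi(x,a)$ under $a\sim\pi_x$. Put $y_{x,a}=\phi(x,a)-m_x$ and $V_\mu=\sum_x\mu(x)\Sigma_x$.

The *leverage* of $y$ with respect to a positive definite matrix $V$ is $y^\top V^{-1}y$. The local and global criteria are

$$
G_x=\max_a\,y_{x,a}^\top\Sigma_x^{-1}y_{x,a},
\qquad
F(\mu,\pi)=\max_{x,a}\,y_{x,a}^\top V_\mu^{-1}y_{x,a}. \tag{1}
$$

Each is $+\infty$ if its matrix is singular. The two-stage protocol chooses samplers $\pi_{\rm cg}$ that minimize every $G_x$, and its value is

$$
Q=\min_\mu F(\mu,\pi_{\rm cg}).
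$$

Write $e_1,\dots,e_d$ for the coordinate vectors. Two opposite responses with small leverage force a large variance, wherever the mean lies.

**Lemma 1.** *Let $V$ be positive definite, $m\in\mathbb R^d$, and $b,t>0$. If both vectors $y=\pm be_j-m$ satisfy $y^\top V^{-1}y\le t$, then $V_{jj}\ge b^2/t$.*

*Proof.* One of the two vectors has $|y_j|\ge b$. For this vector, Cauchy–Schwarz gives
$$
b^2\le y_j^2=\langle V^{1/2}e_j,\,V^{-1/2}y\rangle^2\le V_{jj}\,t. \qquad\square
$$

### 3.2 THE LOCAL OPTIMUM ON SIGNED AXES

Let $d\ge2$, $\rho\in(0,1)$, and $[d]=\{1,\dots,d\}$. The signed-axis family of the source paper has prompts $i\in[d]$, responses $(j,s)\in[d]\times\{\pm1\}$, and features

$$
\phi_\rho(i,(j,s))=s\,c_{ij}e_j,
\qquad c_{ii}=1,\qquad c_{ij}=\rho\quad(j\ne i). \tag{2}
$$

At prompt $i$, the two responses on axis $i$ are *strong* and the others are *weak*. We solve the local problem for arbitrary axis lengths.

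**Theorem 2.** *Suppose a prompt has the $2d$ features $\pm b_je_j$, where $b_1,\dots,b_d>0$. The uniform sampler has local value $d$, and every other sampler has a larger value.*

*Proof.* The uniform sampler has mean zero and covariance $\operatorname{diag}(b_1^2,\dots,b_d^2)/d$, so every leverage equals $d$.

Now take any sampler with value at most $d$. Let $m$ be its mean and $p_j$ its total mass on axis $j$. Coordinate $j$ has variance $b_j^2p_j-m_j^2$, which is at least $b_j^2/d$ by Lemma 1. That is,

$$
\boxed{\,p_j\ \ge\ \frac1d+\frac{m_j^2}{b_j^2}\,}\qquad\text{for every } j. \tag{3}
$$

The $p_j$ sum to one, so $p_j=1/d$ and $m_j=0$ for every $j$. Since $m_j/b_j$ is the difference between the masses of $b_je_j$ and $-b_je_j$, each has mass $1/(2d)$. $\square$

### 3.3 EXACT VALUE AND WORST-CASE ORDER

The second stage now involves only diagonal matrices.

**Theorem 3 (main theorem; Anonymous, 2026, Theorem 4).** *For all $d\ge2$ and $\rho\in(0,1)$, the family (2) has two-stage value*

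$$
\boxed{\,Q_\rho=\frac{d^2}{1+(d-1)\rho^2}.\,}
$$

*In each stage, the uniform distribution is the only optimizer.*

*Proof.* By Theorem 2, the first stage selects uniform samplers, with mean zero and $\Sigma_i=\operatorname{diag}(c_{i1}^2,\dots,c_{id}^2)/d$. Hence $V_\mu$ is diagonal, with

$$
(V_\mu)_{jj}=\frac{\rho^2+(1-\rho^2)\mu(j)}{d}. \tag{4}
$$

The longest feature on each axis has length one, so

$$
F(\mu,\pi_{\rm cg})=\max_j\frac1{(V_\mu)_{jj}}=\frac{d}{\rho^2+(1-\rho^2)\min_j\mu(j)}.
$$

The largest possible value of $\min_j\mu(j)$ is $1/d$, and only the uniform $\mu$ reaches it. Substituting $1/d$ gives the formula. $\square$

This completes the proof of the main theorem. To state its worst-case consequence, call a finite instance *admissible* if its features have norm at most one and affinely span $\mathbb R^d$ at every prompt. Every admissible instance satisfies $Q\le d^2$ (Kim et al., 2026, Proposition 4.2). Appendix A includes a proof of this upper bound.

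**Corollary 4.** *If $(d-1)\rho^2\le c^2$, then $Q_\rho\ge d^2/(1+c^2)$. The local covariances have condition number $\chi=\rho^{-2}$, and*

$$
\tfrac12\,d\min\{\chi,d\}\ \le\ Q_\rho=\frac{d^2\chi}{\chi+d-1}\ \le\ d\min\{\chi,d\}.
$$

*The supremum of $Q$ over admissible instances is $d^2$, however ties among local optima are broken. In particular, no $O(d)$ bound holds on this class.*

*Proof.* The bounds on $Q_\rho$ follow from Theorem 3 and
$$\max\{\chi,d\}\le\chi+d-1\le2\max\{\chi,d\}.$$
The family (2) is admissible and has no ties, and $Q_\rho\to d^2$ as $\rho\to0$. $\square$

## 4 JOINT ALLOCATION AND APPROXIMATE LOCAL DESIGN

Lemma 1 also explains why the two stages conflict. Small local leverage requires sampling weak responses often, while small global leverage requires sampling them rarely. The next result restates Theorem 10 and Proposition 15 of the source paper as one inequality. Its proof follows the outline of the latter, with Lemma 1 in place of the matrix calculations.

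For any design on (2), write $G=\max_iG_i$ and $F=F(\mu,\pi)$, and set $1/\infty=0$.

**Theorem 5.** *Every design on (2) satisfies*

$$
\boxed{\,\frac dF+\frac{(1-\rho^2)(d-1)}{G}\le1.\,} \tag{5}
$$

*For each $L\in[d,\infty]$, some design with $G=L$ attains equality.*

*Proof.* Let $w$ be the probability that the design draws a weak response. As in (3), Lemma 1 gives every axis mass at least $1/G$ at every prompt. Thus $w\ge(d-1)/G$. Applied to $V_\mu$ and the strong pair at prompt $j$, the lemma gives $(V_\mu)_{jj}\ge1/F$. Each of these bounds is trivial when its criterion is infinite. Since variances are at most second moments,

$$
\frac dF\le\sum_j(V_\mu)_{jj}\le\mathbb E\|\phi_\rho\|_2^2=1-(1-\rho^2)w\le1-\frac{(1-\rho^2)(d-1)}G .
$$

For equality, take $\mu$ uniform, give each weak response mass $1/(2L)$, and split the rest equally between the two strong responses. The means vanish, the covariances are diagonal, and the smallest axis mass is $1/L$. Hence $G=L$, including the singular case $L=\infty$. Moreover, $V_\mu=(T/d)I_d$ with $T=1-(1-\rho^2)(d-1)/L$, so $F=d/T$. $\square$

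**Corollary 6.** *On (2), the minimum of $F$ over all designs is $d$. For $\varepsilon\ge0$, its minimum subject to $G\le(1+\varepsilon)d$ is*

$$
\frac{(1+\varepsilon)d^2}{1+\varepsilon d+(d-1)\rho^2}.
$$

*Proof.* Apply Theorem 5 with $L=\infty$ and with $L=(1+\varepsilon)d$. $\square$

## 5 COMPARISON COMPLEXITY UNDER BRADLEY–TERRY LABELS

One comparison draws a prompt $I\sim\mu$ and independent responses $A,B\sim\pi_I$. With $Z=\phi_\rho(I,A)-\phi_\rho(I,B)$ and $\sigma(t)=1/(1+e^{-t})$, its label is $Y\sim\operatorname{Bernoulli}(\sigma(\theta^\top Z))$. An estimator $\hat\theta$ sees $n\ge1$ independent comparisons and knows that $\|\theta\|_2\le R$.

Both designs below have mean-zero samplers. The worst mean-squared error of a centered score is therefore

$$
r(\hat\theta)=\sup_{\|\theta\|_2\le R}\max_{i,a}\mathbb E_\theta\big[(\phi_\rho(i,a)^\top(\hat\theta-\theta))^2\big]
=\sup_{\|\theta\|_2\le R}\max_j\mathbb E_\theta\big[(\hat\theta_j-\theta_j)^2\big].
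$$

**Theorem 7.** *Use the samplers $\pi_{\rm cg}$ and any $\mu$. For $0<\varepsilon\le R/2$, every estimator satisfies*
$$r(\hat\theta)\ge\varepsilon^2\,(1-n\varepsilon^2/Q_\rho).$$

*Proof.* By Jensen's inequality we may assume that the estimator is deterministic. Choose $j$ with $\mu(j)\le1/d$. Then (4) gives $\mathbb EZ_j^2=2(V_\mu)_{jj}\le2/Q_\rho$.

Let $P$ and $P'$ be the mass functions of the data under $\theta=0$ and $\theta=2\varepsilon e_j$, and let $\alpha=\sum\sqrt{PP'}$ be their affinity. Multiply the inequality $2\varepsilon\le|\hat\theta_j|+|\hat\theta_j-2\varepsilon|$ by $\sqrt{PP'}$ and sum over outcomes. Cauchy–Schwarz gives $2\varepsilon\alpha\le2\sqrt{r(\hat\theta)}$, so $r(\hat\theta)\ge\varepsilon^2\alpha^2$.

The affinity of $\operatorname{Bernoulli}(1/2)$ and $\operatorname{Bernoulli}(\sigma(t))$ is $h(t)=\sqrt{\sigma(t)/2}+\sqrt{\sigma(-t)/2}\le1$. Using $1/\cosh u\ge e^{-u^2/2}\ge1-u^2/2$, we obtain

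$$
h(t)\ge h(t)^2=\frac12+\frac1{2\cosh(t/2)}\ge1-\frac{t^2}{16}.
$$

Thus $\mathbb Eh(2\varepsilon Z_j)\ge1-\varepsilon^2/(2Q_\rho)$. The comparisons are independent and the law of $(I,A,B)$ does not depend on $\theta$, so $\alpha=[\mathbb Eh(2\varepsilon Z_j)]^n$. Bernoulli's inequality now gives $\alpha^2\ge1-n\varepsilon^2/Q_\rho$. $\square$

**Theorem 8.** *Use uniform prompts and sample uniformly from each strong pair. With $m_R=\sigma(2R)\sigma(-2R)$, some estimator satisfies*
$$r(\hat\theta)\le\frac{d}{8m_R^2n}.$$

*Proof.* For each $j$, the difference $Z$ equals $2e_j$ or $-2e_j$ with probability $1/(4d)$ each, and otherwise $Z_j=0$. The variable $\frac12+dZ_j(Y-\frac12)$ therefore has mean $\sigma(2\theta_j)$ and variance at most $d/2$.

Average this variable over the sample and clip the average to $[\sigma(-2R),\sigma(2R)]$. The result estimates $\sigma(2\theta_j)$ with mean-squared error at most $d/(2n)$. Define $\hat\theta_j$ by applying $\frac12\sigma^{-1}$, which is $1/(2m_R)$-Lipschitz on this interval. $\square$

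For $n\le Q_\rho/(8\varepsilon^2)$, Theorem 7 gives risk at least $7\varepsilon^2/8$, compared with $3\varepsilon^2/8$ in the source paper. Theorem 8 halves the upper bound given there. At $\rho=d^{-1/2}$ and fixed $R$, a sufficiently small risk $\delta$ thus requires $\Omega(d^2/\delta)$ comparisons under two-stage allocation, while $O(d/\delta)$ suffice under joint allocation.

## 6 CONCLUSION

The quadratic lower bound follows from a count of probability mass. Local value $d$ requires mass $1/d$ on each axis, plus an extra amount for any imbalance between its signs. These requirements exhaust the available mass, so they determine the sampler and leave a diagonal problem for the prompt weights. Applying the same coordinate bound to the mixture covariance gives the exact cost of every local tolerance, from the two-stage protocol to unrestricted joint design.

## REFERENCES

Anonymous. A quadratic lower bound for two-stage preferential G-optimal design. Manuscript under review for ICLR 2027, 2026.

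Ralph Allan Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

Emma Brunskill, Ishani Karmarkar, and Zhaoqi Li. Active learning for stochastic contextual linear bandits. *arXiv:2605.24803*, 2026.

Alexis Derumigny and Johannes Schmidt-Hieber. Lower bounds for the trade-off between bias and mean absolute deviation. *arXiv:2303.11706*, 2023.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Jack Kiefer and Jacob Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

Juno Kim, Jihun Yun, Jason D. Lee, and Kwang-Sung Jun. Coverage improvement and fast convergence of on-policy preference learning. *arXiv:2601.08421*, 2026.

Subhojyoti Mukherjee, Anusha Lalitha, Kousha Kalantari, Aniket Deshmukh, Ge Liu, Yifei Ma, and Branislav Kveton. Optimal design for human preference elicitation. In *Advances in Neural Information Processing Systems*, volume 37, 2024.

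Luc Pronzato, Henry P. Wynn, and Anatoly A. Zhigljavsky. Extended generalised variances, with applications. *Bernoulli*, 23(4A), 2017. arXiv:1411.6428.

Antoine Scheid, Etienne Boursier, Alain Durmus, Michael I. Jordan, Pierre Ménard, Eric Moulines, and Michal Valko. Optimal design for reward modeling in RLHF. *arXiv:2410.17055*, 2024.

Kenta Takatsu and Arun Kumar Kuchibhotla. Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. *arXiv:2405.06437*, 2024.

D. M. Titterington. Optimal design: Some geometrical aspects of D-optimality. *Biometrika*, 62:313–320, 1975.

Yao Zhao and Kwang-Sung Jun. Towards optimality in active preference learning. *arXiv:2602.01581*, 2026.

## A THE MATCHING UPPER BOUND

We prove the bound $Q\le d^2$ of Kim et al. (2026), which is used only in Corollary 4. The argument is not new. It combines their augmented features with the determinant argument of Kiefer & Wolfowitz (1960), as in Proposition 19 of the source paper.

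Let $M_1,\dots,M_N$ be positive semidefinite $k\times k$ matrices whose sum is positive definite. Let $M$ maximize the determinant over their convex hull, so that $M$ is positive definite. The derivative of $\log\det((1-t)M+tM_\ell)$ at $t=0$ is nonpositive, which means

$$
\operatorname{tr}(M^{-1}M_\ell)\le k\qquad\text{for every }\ell. \tag{6}
$$

**Local stage.** Fix a prompt $x$ of an admissible instance. The vectors $z_a=(1,\phi(x,a))$ span $\mathbb R^{d+1}$. Applying (6) to the matrices $z_az_a^\top$ gives a sampler with $z_a^\top M^{-1}z_a\le d+1$ for every $a$.

The invertible change of coordinates $(s,v)\mapsto(s,v-sm_x)$ preserves leverage. It sends $z_a$ to $(1,y_{x,a})$ and $M$ to $\operatorname{diag}(1,\Sigma_x)$. Hence $1+y_{x,a}^\top\Sigma_x^{-1}y_{x,a}\le d+1$, and every local optimum has $G_x\le d$.

**Prompt stage.** Fix any local optima and apply (6) to their covariances. This gives $\mu$ with $\operatorname{tr}(V_\mu^{-1}\Sigma_x)\le d$ for every $x$. All eigenvalues of the positive definite matrix $\Sigma_x^{1/2}V_\mu^{-1}\Sigma_x^{1/2}$ are then at most $d$. Therefore

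$$
y_{x,a}^\top V_\mu^{-1}y_{x,a}\le d\,y_{x,a}^\top\Sigma_x^{-1}y_{x,a}\le d^2
$$

for every prompt and response. $\square$
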